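# Causal discovery in levels and in variances with a confounded scale-mixture model

Claude

*Autonomous unpublished manuscript*

## Abstract

Observed series may be dependent because one affects the level of another, because one affects the variance of another, or because their standardized disturbances share hidden causes. We ask whether these mechanisms can be separated when all three are present. We study linear mixtures of scale-mixture sources whose hidden log-scales follow a stable Structural Vector AutoRegressive model (SVAR), with innovations that have moments of all orders. The standardized disturbances need no moments. Within a finite time range, they may depend arbitrarily on each other and on the innovations. We impose nondegeneracy and a visibility condition, which is automatic when disturbances and scales are independent. In this class, a column of the mixing matrix is identifiable up to scale if and only if the ratio of its source's scale to every other scale is persistent. Under the additional assumptions of Chen, Zhang and Chan, acyclic causal structures in levels and in variances are therefore jointly identifiable. For i.i.d. disturbances independent of the scales, we also give finite-sample confidence sets for the effects in levels.

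## 1 Introduction

Causal discovery usually concerns levels: a variable is a function of its causes and a disturbance, as in the Linear Non-Gaussian Acyclic Model (LiNGAM) [12]. Chen, Zhang and Chan [2] proposed causality in variances as an alternative. Their observations are products $u_i(t)\sigma_i(t)$, where $\log\boldsymbol\sigma_t$ follows an SVAR. They allow the components of $\mathbf u_t$ to be dependent, and they omit the linear mixing stage of earlier models.

These two choices raise a question. Suppose that the mixing stage is restored and $\mathbf u_t$ remains dependent. A correlation between two stock returns could then be a direct effect of one on the other, or a correlation inside $\mathbf u_t$. No unmixing matrix need make the sources independent or conditionally uncorrelated, and the variances are hidden. Can the effects in levels still be identified?

In this paper, we show that the memory of the variances can identify them. The contributions are two-fold. First, under assumptions $\mathcal H_1$–$\mathcal H_3$ below, we determine which part of the mixing matrix is identifiable. The model allows leverage, that is, dependence between the disturbances and the innovations of the variances. The innovations may be Gaussian or discrete, and a single persistent factor can suffice. Secondly, for i.i.d. disturbances independent of the scales, we use the signs of the residuals to build confidence sets. They are valid at every sample size and, under moment and support conditions, shrink to the true effects when all scale ratios are persistent.

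## 2 Related work

The two-stage models of Hirayama and Hyvärinen [5] and of Zhang and Hyvärinen [15] combine linear mixing with dependent variances, but their standardized sources are independent or uncorrelated. Identification through heteroscedasticity [10] likewise assumes uncorrelated shocks, including its versions with hidden volatility [1, 8]. Chikahara [3] studies separate mean and variance graphs in a different class of models, whose variances are functions of observed parents.

Correlated shocks have been treated when their scales are tied to observed quantities. Klein and Vella [7] use covariates, and Weber [13] uses GARCH-type recursions with restricted conditional correlations. Zou, Li and Lin [17] identify confounded acyclic models from observed auxiliary variables that are uncorrelated with the cross-products of the errors.

The closest result is that of Xu, Parkkonen, Magliacane and Hyvärinen [14]. They identify a linear mixture of $m$ arbitrarily dependent sources that are rescaled across domains. Their theorem assumes finite second moments and $\binom{m+3}{4}$ observed domains whose scalings satisfy a quartic rank condition. We use a single stationary series, in which the scaling is hidden, changes at every step and may depend on the sources. In exchange, we assume SVAR dynamics. Covariances conditional on the scaling are unavailable here, so a different argument is needed.

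The use of distant lags to remove transient noise comes from [2, 16]. Expanding correlations in decaying modes is familiar from the theory of resonances [11], and exact inference from signs is familiar in median regression [4].

## 3 Confounded scale-mixture model with causality in levels and variances

Let $\mathbf z_t\in\mathbb R^m$, $t\in\mathbb Z$, be generated by

$$\mathbf z_t=\mathbf M\mathbf s_t,\qquad \mathbf s_t=\mathbf u_t\odot\boldsymbol\sigma_t,\qquad \mathbf y_t=\log\boldsymbol\sigma_t,\tag{1}$$

$$\mathbf y_t=\mathbf A_0\mathbf y_t+\sum_{\tau=1}^L\mathbf B_\tau\mathbf y_{t-\tau}+\boldsymbol\epsilon_t,\tag{2}$$

where $\mathbf M$ and $\mathbf I-\mathbf A_0$ are invertible. Causality in levels, $\mathbf z_t=\mathbf G\mathbf z_t+\mathbf s_t$, corresponds to $\mathbf M=(\mathbf I-\mathbf G)^{-1}$. The model of [2] has $\mathbf G=\mathbf 0$. Put $\mathbf A=(\mathbf I-\mathbf A_0)^{-1}$, $\mathbf C_\tau=\mathbf A\mathbf B_\tau$, $\boldsymbol\eta_t=\log|\mathbf u_t|$ and $\mathbf x_t=\log|\mathbf s_t|=\mathbf y_t+\boldsymbol\eta_t$. Let $\mathbf F$ be the companion matrix of $\mathbf C_1,\dots,\mathbf C_L$. We assume:

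$\mathcal H_1$ There are an i.i.d. sequence $(\omega_t)$ and an integer $q\ge0$ such that $\boldsymbol\epsilon_t$ is a fixed function of $\omega_t$ and $\mathbf u_t$ is a fixed function of $(\omega_{t-q},\dots,\omega_{t+q})$. The entries of $\mathbf u_t$ are almost surely nonzero. No nontrivial linear combination of the entries of $\mathbf z_t$ vanishes almost surely.

$\mathcal H_2$ The spectral radius of $\mathbf F$ is below one, and $\mathbf y_t$ is the stationary solution of (2). The innovation $\boldsymbol\epsilon_t$ has zero mean, nonsingular covariance and finite moments of all orders.

Let $\mathcal V$ be the space of real sequences $v=(v_t)_{t\in\mathbb Z}$ satisfying

$$v_t=\sum_{\tau=1}^L\mathbf C_\tau v_{t-\tau}.\tag{3}$$

Their states $(v_t,\dots,v_{t-L+1})$ fill the range of $\mathbf F^{mL}$, on which $\mathbf F$ is invertible. Thus $v$ is determined by any $L$ consecutive values, and every one-sided solution of (3) agrees after $mL$ steps with a unique element of $\mathcal V$. The shift $(Tv)_t=v_{t+1}$ is invertible on $\mathcal V$, and its eigenvalues are the nonzero eigenvalues of $\mathbf F$.

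Let $f$ be a bounded function of finitely many observations. For large $t$, the sequence $\mathbb E[f\mathbf y_t]$ obeys (3), so it eventually agrees with a unique $v^f\in\mathcal V$. The last assumption says that every mode of the variances is visible from the observed past.

$\mathcal H_3$ The sequences $v^f$ span $\mathcal V$.

**Proposition 3.1** *Under $\mathcal H_1$ and $\mathcal H_2$, if the processes $(\mathbf u_t)$ and $(\boldsymbol\epsilon_t)$ are independent, then $\mathcal H_3$ holds.*

Write $i\approx k$ if $v_{t,i}=v_{t,k}$ for all $v\in\mathcal V$ and all $t$. We call the equivalence classes *blocks*. From lag $mL$ on, the impulse responses of (2) agree with elements of $\mathcal V$, and these elements and their shifts span $\mathcal V$. Hence $i\approx k$ exactly when $\log(\sigma_{t,i}/\sigma_{t,k})$ is a finite moving average of the innovations. Otherwise we call the ratio *persistent*. If $\mathbf B_L$ has full rank, then $v_0$ ranges over $\mathbb R^m$ and all blocks are singletons.

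For $v\in\mathcal V$, define

$$\Lambda_t(v)=\mathbf M\operatorname{diag}(v_t)\mathbf M^{-1},\qquad \Lambda(v)=(\Lambda_t(v))_{t\in\mathbb Z}.$$

These matrices describe how an infinitesimal change of the variances in the remote past moves the observations. The main step is to show that they can be recovered. All proofs are in the appendix.

**Lemma 3.1** *Suppose that two models satisfying $\mathcal H_1$–$\mathcal H_3$, possibly with different $L$ and $q$, give the same distribution of $(\mathbf z_t)$. Then $\{\Lambda(v):v\in\mathcal V\}=\{\Lambda'(v'):v'\in\mathcal V'\}$, where primes refer to the second model.*

The difficulty is that long-lag correlations mix first-order effects of fast modes with higher-order effects of slow modes. We first recover the space of all these effects. We then show that it is too rigid to accommodate two noncommuting families of scalings.

**Theorem 3.1** *Consider a model satisfying $\mathcal H_1$–$\mathcal H_3$, and for each block $b$ let $E_b$ be the span of the columns of $\mathbf M$ indexed by $b$.*

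*(a) Every model satisfying $\mathcal H_1$–$\mathcal H_3$ with the same distribution of $(\mathbf z_t)$ has the same unordered family of subspaces $E_b$.*

*(b) For Lebesgue-almost every matrix $\mathbf N$ that is block diagonal with respect to the blocks, some such model has mixing matrix $\mathbf M\mathbf N^{-1}$.*

*In particular, within this class, column $i$ of $\mathbf M$ is identifiable up to scale and position if and only if $\sigma_{t,i}/\sigma_{t,k}$ is persistent for every $k\ne i$.*

To identify the structure in variances as well, we use the parameter part of Theorem 3.1 of [2]. It states that, given $L$, the distribution of $(\mathbf x_t)$ determines $\mathbf A_0$, the $\mathbf B_\tau$ and $\operatorname{Cov}(\boldsymbol\eta_t)$ under the following conditions.

$\mathcal H_0$ The $\mathbf u_t$ are i.i.d. and independent of $(\boldsymbol\epsilon_t)$, and $\boldsymbol\eta_t$ has zero mean and finite covariance. The components of $\boldsymbol\epsilon_t$ are independent and non-Gaussian with unit variance. The matrix $\mathbf A_0$ is acyclic, and $\mathbf B_L$ has full rank.

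**Corollary 3.1** *Let $\mathbf M=(\mathbf I-\mathbf G)^{-1}$ with $\mathbf G$ acyclic.*

*(a) Among such models satisfying $\mathcal H_1$–$\mathcal H_3$, the matrix $\mathbf G$ is identifiable whenever all scale ratios are persistent.*

*(b) Among such models satisfying $\mathcal H_0$–$\mathcal H_2$ with given $L$, the matrices $\mathbf G$, $\mathbf A_0$, $\mathbf B_1,\dots,\mathbf B_L$ and $\operatorname{Cov}(\boldsymbol\eta_t)$ are all identifiable.*

No relation between the causal orderings of $\mathbf G$ and $\mathbf A_0$ is required.

## 4 Parameter learning and causal discovery

The proof of Lemma 3.1 uses arbitrarily long lags. Under a further assumption, $L$ lags suffice.

$\mathcal H_4$ The $\mathbf u_t$ are i.i.d. and independent of $(\boldsymbol\epsilon_t)$. Each of the $2^m$ sign patterns of $\mathbf u_t$ has positive probability, and $\mathbb E\|\mathbf u_t\|^\delta<\infty$ for some $\delta>0$. The innovation $\boldsymbol\epsilon_t$ has an everywhere positive density.

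### 4.1 Characterization by signs

The transformation $\log|\cdot|$ of [2] discards the signs. The signs of the true sources are unaffected by the variances, whereas the signs of a wrong mixture depend on which source currently dominates.

**Lemma 4.1** *Assume $\mathcal H_1$, $\mathcal H_2$ and $\mathcal H_4$, and that all scale ratios are persistent. For invertible $\mathbf W$, the vector $\operatorname{sign}(\mathbf W\mathbf z_t)$ is independent of $(\mathbf z_{t-1},\dots,\mathbf z_{t-L})$ if and only if $\mathbf W\mathbf M$ is a scaled permutation matrix.*

### 4.2 Estimation of $\mathbf G$

Let $\mathcal G$ be a compact set of acyclic matrices containing $\mathbf G$. For $k=1,\dots,n$ and a candidate $\tilde{\mathbf G}\in\mathcal G$, put

$$t_k=k(L+1),\qquad Z_k=(\mathbf z_{t_k-1},\dots,\mathbf z_{t_k-L}),\qquad S_k=\operatorname{sign}\big((\mathbf I-\tilde{\mathbf G})\mathbf z_{t_k}\big).$$

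With $F_n$ the empirical distribution function of the $Z_k$, define

$$D_n(\tilde{\mathbf G})=\max_{\varsigma\in\{-1,0,1\}^m}\ \sup_{a\in\mathbb R^{mL}}\Big|\frac1n\sum_{k=1}^n1\{S_k=\varsigma\}\big(1\{Z_k\le a\}-F_n(a)\big)\Big|.\tag{4}$$

**Algorithm 1** Causal discovery in levels and variances

1. Choose a minimizer $\hat{\mathbf G}$ of $D_n$ over $\mathcal G$.
2. For each candidate, let $p_n(\tilde{\mathbf G})$ be the fraction of permutations of $(S_1,\dots,S_n)$ for which (4) is at least its observed value.
3. Report $\hat{\mathbf G}$ and $\mathcal C_n=\{\tilde{\mathbf G}\in\mathcal G:p_n(\tilde{\mathbf G})>\alpha\}$, where $0<\alpha<1$.
4. Apply Algorithm 1 of [2] to $(\mathbf I-\hat{\mathbf G})\mathbf z_t$.

**Theorem 4.1** *(a) If the $\mathbf u_t$ are i.i.d. and independent of $(\boldsymbol\sigma_t)$, then $\mathbb P(\mathbf G\in\mathcal C_n)\ge1-\alpha$ for every $n$, whatever the distribution of $(\boldsymbol\sigma_t)$.*

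*(b) Under the assumptions of Lemma 4.1, almost surely $\hat{\mathbf G}\to\mathbf G$, and $\mathcal C_n$ is eventually contained in any given neighborhood of $\mathbf G$.*

The theorem concerns steps 1–3. We claim neither a computationally efficient search nor a guarantee for step 4.

## 5 Examples

We illustrate the assumptions analytically and report no numerical experiments.

### 5.1 One persistent factor

Let $L=1$ and $\mathbf C_1=\mathbf a\mathbf b^T$, with $c=\mathbf b^T\mathbf a$ and $0<|c|<1$. Then $\mathcal V$ is spanned by $(c^t\mathbf a)_t$. Suppose that the entries of $\mathbf a$ are distinct and that $(\mathbf u_t)$ is independent of $(\boldsymbol\epsilon_t)$. Theorem 3.1 then identifies every column of $\mathbf M$, in any dimension. For instance, $\mathbf u_t$ may be multivariate Cauchy, and the innovations may be independent signs multiplied by an arbitrarily small constant.

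### 5.2 Leverage

Let $L=1$ and let $\mathbf C_1$ be invertible. Suppose that the pairs $(\mathbf u_t,\boldsymbol\epsilon_{t+1})$ are i.i.d. and that $\boldsymbol\eta_t$ has finite variance. Taking for $f$ truncations of the entries of $\mathbf x_0$ shows that $\mathcal H_3$ holds whenever $\operatorname{Cov}(\mathbf x_1,\mathbf x_0)$ is invertible. Up to transposition, this is the matrix $\mathbf H$ in equation (7) of [2].

Assumption $\mathcal H_3$ cannot be dropped. Let $\mathbf y_t=c\mathbf y_{t-1}+\boldsymbol\epsilon_t$, with $0<|c|<1$ and standard Gaussian innovations. Let $u_{t,i}=r_{t,i}\exp(-\epsilon_{t,i}/(1-c^2))$, with independent fair signs $r_{t,i}$. All ratios are persistent, but $\mathbf x_t$ is Gaussian white noise, so the $\mathbf z_t$ are i.i.d. Every invertible $\mathbf M'$ then fits: take $\mathbf y'_t$ to be independent Gaussian white noise and $\mathbf u'_t=e^{-\mathbf y'_t}\odot\mathbf M'^{-1}\mathbf z_t$.

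## 6 Conclusion

Under $\mathcal H_1$–$\mathcal H_3$, persistence of the scale ratios determines exactly which mixing directions can be recovered, without any independence or uncorrelatedness among the sources. The model of [2] can therefore carry causal structures in levels and in variances at the same time. Theorem 3.1 does not cover innovations with only finitely many moments, and we have not addressed the identification of $\mathbf A_0$ under leverage.

## Appendix

Put $Y=(\mathbf y_0,\dots,\mathbf y_{1-L})$. Let $\xi$ be the random element of $\mathcal V$ that agrees, for $t\ge mL$, with the forecast $\mathbb E[\mathbf y_t\mid\omega_s,\ s\le0]$. The map $Y\mapsto\xi$ is linear and onto, and $\mathbb E\xi=0$.

### A.1 Proof of Proposition 3.1

Suppose that a linear functional $\beta$ annihilates every $v^f$. Take $f=\exp(\mathrm i\theta\cdot(\mathbf x_0,\dots,\mathbf x_{1-L}))$. By independence,

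$$v^f=\mathbb E[f\xi]=\chi(\theta)\,\mathbb E[e^{\mathrm i\theta\cdot Y}\xi],$$

where $\chi$ is the characteristic function of $(\boldsymbol\eta_0,\dots,\boldsymbol\eta_{1-L})$. Since $\chi\neq0$ near the origin, $\mathbb E[e^{\mathrm i\theta\cdot Y}\beta(\xi)]=0$ there. Differentiation gives $\mathbb E[Y\beta(\xi)]=0$. The covariance of $Y$ is nonsingular and $Y\mapsto\xi$ is linear and onto, so $\beta=0$. ∎

### A.2 Proof of Lemma 3.1

Choose $q$ large enough for both models, and choose $\rho\in(0,1)$ bounding the moduli of the eigenvalues of $T$ and $T'$.

**Test functions.** Let $\mathcal T$ be the complex algebra generated by the constants and the functions $\varphi(\mathbf z_t)$, where $\varphi\in C_c^\infty(\mathbb R^m)$. Let $\mathcal T_-$ be the subalgebra using only times $t\le-q$. Its elements are bounded functions of $(\omega_s)_{s\le0}$. Let $\mathcal T^+$ consist of the polynomials in the $y_{t,i}$ with coefficients in $\mathcal T$. We write $h^{(n)}$ for $h$ shifted $n$ steps into the future.

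For a sequence of matrices $\Xi=(\Xi_t)$, put $\partial_\Xi g=\sum_t(\Xi_t\mathbf z_t)\cdot\nabla_{\mathbf z_t}g$. This operator preserves $\mathcal T$, and $[\partial_\Xi,\partial_\Theta]=-\partial_{[\Xi,\Theta]}$.

For $v\in\mathcal V$, let $R_v$ be the map $(\mathbf z_t,\mathbf y_t)_t\mapsto(e^{\Lambda_t(v)}\mathbf z_t,\mathbf y_t+v_t)_t$. It fixes $\mathbf u$ and sends $\xi$ to $\xi+v$. Put $X_vh=\frac{d}{dr}h\circ R_{rv}|_{r=0}$. These operators commute and preserve $\mathcal T^+$. On $\mathcal T$ we have $X_v=\partial_{\Lambda(v)}$.

**Modes.** Let $\mathcal S$ be the complex symmetric algebra of $\mathcal V$, that is, the polynomials in a basis of $\mathcal V$. Extend $v\mapsto X_v$ to an algebra homomorphism $p\mapsto X_p$ on $\mathcal S$, and put

$$\ell_p(h)=\mathbb E[X_ph].$$

The shift $T$ extends to an automorphism of $\mathcal S$. Let $\mathcal S_\lambda$ be its generalized eigenspaces, and let $\mathcal V_\lambda$ be their degree-one parts. Then $\mathcal S=\bigoplus_\lambda\mathcal S_\lambda$, $\mathcal S_1=\mathbb C$ and $\mathcal S_\mu\mathcal S_\nu\subset\mathcal S_{\mu\nu}$. Terms of degree $r$ have eigenvalues with $0<|\lambda|\le\rho^r$. Hence every $\mathcal S_\lambda$ is finite-dimensional, and only finitely many eigenvalues exceed any positive modulus.

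For $f\in\mathcal T_-$, define the formal power series

$$\kappa_f=\frac{\mathbb E[fe^\xi]}{\mathbb E[e^\xi]},\qquad e^\xi=\sum_{k\ge0}\frac{\xi^k}{k!},$$

with powers taken in $\mathcal S$. It has a well-defined component $\kappa_{f,\lambda}$ in each $\mathcal S_\lambda$, and its degree-one part is $v^f$.

**Step 1: expansion of long-lag moments.** We claim that, for $f\in\mathcal T_-$, $h\in\mathcal T^+$ and $\delta>0$,

$$\mathbb E[fh^{(n)}]=\sum_{|\lambda|\ge\delta}\ell_{T^n\kappa_{f,\lambda}}(h)+o(\delta^n).\tag{5}$$

For $t\ge mL$, write $\mathbf y_t=\hat{\mathbf y}_t+\xi_t$, where $\hat{\mathbf y}_t$ contains only innovations after time $0$. Form a path from $\mathbf u$ and $\hat{\mathbf y}$, and view it from time $n$. Let $\Gamma_n(v)$ be the expectation of $h\circ R_v$ on that path. For large $n$, the coordinates used by $h$ are independent of $(\omega_s)_{s\le0}$. Conditioning and stationarity therefore give

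$$\mathbb E[fh^{(n)}]=\mathbb E[f\,\Gamma_n(T^n\xi)],\qquad \ell_p(h)=\mathbb E[(\nabla_p\Gamma_n)(T^n\xi)],$$

where $\nabla_p$ is the constant-coefficient differential operator on $\mathcal V$ associated with $p$.

If $h$ has degree $d$ in $\mathbf y$, then so has every $X_ph$ at most. The moments of $\hat{\mathbf y}_t$ are bounded in $t$. Hence the derivatives of $\Gamma_n$ of order $k$ are bounded by $c_k(1+\|v\|)^d$, uniformly in $n$.

Choose $r$ with $\rho^r<\delta$, and let $[P]$ be the part of a series $P$ of degree below $r$. Taylor's theorem and the finite moments of $\xi$ give, for each fixed $p$ of degree below $r$,

$$\mathbb E[fh^{(n)}]=\nabla_{T^n[\mathbb E(fe^\xi)]}\Gamma_n(0)+O(\|T^n\|^r),$$

$$\ell_{T^np}(h)=\nabla_{T^n[p\,\mathbb E(e^\xi)]}\Gamma_n(0)+O(\|T^n\|^r).$$

Here the norm is that of $T^n$ on $\mathcal V$, so the errors are $o(\delta^n)$. For $p=[\kappa_f]$ the two main terms coincide. Components with $|\lambda|\ge\delta$ are unaffected by the truncation, and the finitely many others contribute $o(\delta^n)$. This proves (5).

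Each summand in (5) is $\lambda^n$ times a polynomial in $n$. A finite sum of such terms with $|\lambda|\ge\delta$ is $o(\delta^n)$ only if every term vanishes. Consequently, the sequence $\mathbb E[fh^{(n)}]$ determines every number $\ell_{\kappa_{f,\lambda}}(h)$.

**Step 2: all modes are excited.** We claim that the subspace $\mathcal K_\lambda=\{\kappa_{f,\lambda}:f\in\mathcal T_-\}$ equals $\mathcal S_\lambda$.

On each finite window, $\mathcal T$ is dense in $L^2$. Shifting $f$ by $n$ steps into the past replaces $v^f$ with $T^nv^f$. Thus $\mathcal H_3$ implies that the $v^f$ with $f\in\mathcal T_-$ span the complexification of $\mathcal V$. The degree-one parts of the elements of $\mathcal K_\lambda$ therefore fill $\mathcal V_\lambda$.

We argue by induction on decreasing $|\lambda|$. For $\lambda=1$, take $f=1$. Otherwise, it remains to show that $\mathcal K_\lambda$ contains the elements of $\mathcal S_\lambda$ with only terms of degree at least two. These are spanned by products $vp$, where $v\in\mathcal V_\mu$, $p\in\mathcal S_\nu$, $\mu\nu=\lambda$ and $|\mu|,|\nu|>|\lambda|$. By induction, $v=\kappa_{f_0,\mu}$ and $p=\kappa_{f,\nu}$ for some $f_0,f\in\mathcal T_-$.

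Let $h$ be the $\lambda$-component of $fe^\xi/\mathbb E[e^\xi]$. It takes values in $\mathcal S_\lambda$, and its coordinates lie in $\mathcal T^+$. By stationarity, for $n\ge0$,

$$\mathbb E[f_0h^{(n)}]=\kappa_{f_0^{(-n)}f,\,\lambda}\in\mathcal K_\lambda.$$

Apply any linear functional vanishing on $\mathcal K_\lambda$, and use the uniqueness in Step 1. It follows that $\ell_v(h)\in\mathcal K_\lambda$. Since $X_ve^\xi=ve^\xi$,

$$\ell_v(h)=\kappa_{X_vf,\lambda}+v\,\kappa_{f,\nu}.$$

As $X_vf\in\mathcal T_-$, we obtain $vp\in\mathcal K_\lambda$, which proves the claim.

For $f\in\mathcal T_-$ and $g\in\mathcal T$, the sequence $\mathbb E[fg^{(n)}]$ is the same in both models. Steps 1 and 2 thus show that the spaces

$$\mathcal M(\delta)=\Big\{\ell_p|_{\mathcal T}:p\in\bigoplus_{|\lambda|\le\delta}\mathcal S_\lambda\Big\}$$

are the same in both models. Since $\ell_p\circ X_v=\ell_{pv}$, and likewise in the second model,

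$$\ell\in\mathcal M(\delta)\ \Longrightarrow\ \ell\circ X_v,\ \ell\circ X'_{v'}\in\mathcal M(\rho\delta).\tag{6}$$

**Step 3: power functions as test functions.** Suppose that all the matrices in the operators under consideration are diagonal in linear coordinates $a_1,\dots,a_m$. Then a linear identity among the corresponding functionals extends from $\mathcal T$ to finite products

$$g=\prod|a_j(\mathbf z_t)|^{\mathrm i\theta_{t,j}},$$

with $g=0$ wherever one of the coordinates used vanishes. To see this, take $\psi\in C_c^\infty(\mathbb R)$ equal to one near zero. Multiply $g$ by $\psi(a/R)(1-\psi(Ra))$ for each coordinate $a$ used, and by $\psi(a/R)$ for the other coordinates at those times. The result lies in $\mathcal T$. For $k\ge1$, the derivatives $(a\,\partial_a)^k$ of the cutoffs are bounded uniformly in $R$ and tend to zero pointwise as $R\to\infty$. Dominated convergence proves the extension.

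In particular, take $g=\exp(\mathrm i\sum_{t=1}^L\theta_t\cdot\mathbf x_t)$ and $w(v)=\sum_{t=1}^L\theta_t\cdot v_t$. Viewing $p$ as a polynomial on the dual space, we have $\ell_p(g)=p(\mathrm iw)\,\mathbb Eg$. Now $\mathbb Eg\ne0$ for small $\theta$, and the corresponding $w$ cover a neighborhood of zero in $\mathcal V^*$. Hence

$$p\mapsto\ell_p\text{ is injective even on test functions of }\mathbf z_1,\dots,\mathbf z_L.\tag{7}$$

**Step 4: the two families commute.** Fix real $v\in\mathcal V$ and $v'\in\mathcal V'$. Define $\Xi^0=\Lambda'(v')$ and $\Xi^{k+1}=[\Lambda(v),\Xi^k]$, with commutators taken at each time. The operator $\partial_{\Xi^k}$ is a linear combination of words of length $k+1$ in $X_v$ and $X'_{v'}$. Starting from $\ell_1=\mathbb E$ and using (6), we get

$$\mathbb E[\partial_{\Xi^k}g]=\ell_{p_k}(g)\quad(g\in\mathcal T),\qquad p_k\in\bigoplus_{|\lambda|\le\rho^{k+1}}\mathcal S_\lambda.$$

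On functions of $\mathbf z_1,\dots,\mathbf z_L$, the left side depends linearly on $L$ matrices. By (7), the $p_k$ span a space of dimension at most $Lm^2$. That space lies in a finite sum of the $\mathcal S_\lambda$, so $p_k=0$ for all large $k$.

Let $\mathfrak k$ be the linear space of real matrices $N$ such that $\mathbb E[(N\mathbf z_0)\cdot\nabla\varphi(\mathbf z_0)]=0$ for all $\varphi\in C_c^\infty$. We have shown that $\Xi_0^k\in\mathfrak k$ for all large $k$. Since $\Lambda_0(v)$ is diagonalizable over $\mathbb R$, we can write

$$\Lambda'_0(v')=\sum_\beta N_\beta,\qquad[\Lambda_0(v),N_\beta]=\beta N_\beta,$$

with distinct real $\beta$. Then $\Xi_0^k=\sum_\beta\beta^kN_\beta$. Inverting a Vandermonde matrix gives $N_\beta\in\mathfrak k$ for each $\beta\ne0$.

Such an $N=N_\beta$ is nilpotent, because it shifts the eigenvalues of $\Lambda_0(v)$ by $\beta$. Since $N\in\mathfrak k$, the expectation $\mathbb E\varphi(e^{rN}\mathbf z_0)$ has zero derivative in $r$. Wherever $N\mathbf z_0\ne0$, the vector $e^{rN}\mathbf z_0$ is a nonconstant polynomial in $r$ and tends to infinity. Letting $r\to\infty$ gives

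$$\mathbb E\varphi(\mathbf z_0)=\mathbb E[\varphi(\mathbf z_0)1\{N\mathbf z_0=0\}]\quad\text{for all }\varphi.$$

Thus $N\mathbf z_0=0$ almost surely, and $N=0$ by $\mathcal H_1$. We conclude that $[\Lambda_0(v),\Lambda'_0(v')]=0$. Since $\Lambda_t(v)=\Lambda_0(T^tv)$, all the matrices $\Lambda_t(v)$ and $\Lambda'_s(v')$ commute.

**Step 5: the two families coincide.** Choose real coordinates that diagonalize both families. For each such coordinate $a$, write

$$a\circ\Lambda_t(v)=w_t(v)\,a,\qquad a\circ\Lambda'_t(v')=w'_t(v')\,a.$$

Fix $v'\in\mathcal V'$. By Step 2, there is $p\in\mathcal S$ with $\ell'_{v'}=\ell_p$ on $\mathcal T$. By Step 3, we may apply this identity to $g=|a(\mathbf z_t)|^{\mathrm i\theta}$, which gives

$$\mathrm i\theta\,w'_t(v')\,\mathbb Eg=p(\mathrm i\theta w_t)\,\mathbb Eg.$$

As $\theta\to0$, $\mathbb Eg\to\mathbb P(a(\mathbf z_t)\ne0)>0$. We cancel $\mathbb Eg$ and compare the terms linear in $\theta$. If $v\in\mathcal V$ is the real part of the degree-one term of $p$, then $w'_t(v')=w_t(v)$. The element $v$ does not depend on $a$ or $t$, so $\Lambda'(v')=\Lambda(v)$. Exchanging the models proves the reverse inclusion. ∎

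### A.3 Proofs of Theorem 3.1 and Corollary 3.1

The subspaces $E_b$ are the maximal joint eigenspaces of $\{\Lambda_0(v):v\in\mathcal V\}$. Lemma 3.1 therefore proves part (a) of the theorem.

For part (b), keep $\mathbf y_t$ and put

$$u'_{t,i}=\sum_{k\approx i}N_{ik}\,u_{t,k}\exp(y_{t,k}-y_{t,i}).$$

Then $\mathbf u'_t\odot\boldsymbol\sigma_t=\mathbf N\mathbf s_t$, so the mixing matrix $\mathbf M\mathbf N^{-1}$ reproduces $\mathbf z_t$. Each exponent is a finite moving average, so $\mathbf u'_t$ has the form required by $\mathcal H_1$, with a larger $q$. By Fubini's theorem, for almost every $\mathbf N$ the entries of $\mathbf u'_t$ are almost surely nonzero and $\mathbf N$ is invertible. The remaining assumptions involve only $\mathbf z$, $\mathbf y$ and the SVAR, which are unchanged. If $i$ lies in a block of size at least two, then for almost every $\mathbf N$ no column of $\mathbf M\mathbf N^{-1}$ is proportional to column $i$ of $\mathbf M$. This proves the theorem.

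For part (a) of the corollary, the theorem shows that $\mathbf I-\mathbf G'$ is obtained from $\mathbf I-\mathbf G$ by permuting and scaling rows. We then argue as in [12]. A nontrivial permutation leaving no zero on the diagonal would give a cycle in $\mathbf G$, and the unit diagonals fix the scaling. Hence $\mathbf G'=\mathbf G$.

For part (b), Proposition 3.1 gives $\mathcal H_3$, and the full rank of $\mathbf B_L$ makes all ratios persistent. Thus $\mathbf G$ is determined, and with it the distribution of $(\mathbf x_t)$. The quoted theorem of [2] gives the other parameters. ∎

### A.4 Proof of Lemma 4.1

Put $\mathbf N=\mathbf W\mathbf M$. If $\mathbf N$ is a scaled permutation matrix, then $\operatorname{sign}(\mathbf W\mathbf z_t)$ is a function of $\mathbf u_t$, and independence follows.

For the converse, we first show that the characteristic function $\chi$ of $\boldsymbol\eta_t$ is nonzero on a dense set. The function $\mathbb E\prod_i|u_{t,i}|^{\zeta_i}$ is continuous for $0\le\operatorname{Re}\zeta_i\le\delta/m$, and holomorphic in each variable inside its strip. If $\chi$ vanished on an open box, Schwarz reflection in one variable at a time would give $\chi\equiv0$. This contradicts $\chi(0)=1$.

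Write $\mathbf s_t=\tilde{\mathbf u}_t\odot e^{\bar{\mathbf y}_t}$, where $\bar{\mathbf y}_t=\sum_\tau\mathbf C_\tau\mathbf y_{t-\tau}$ and $\tilde{\mathbf u}_t=\mathbf u_t\odot e^{\mathbf A\boldsymbol\epsilon_t}$. For a sign vector $\varsigma$, define

$$\pi_\varsigma(y)=\mathbb P\big(\operatorname{sign}(\mathbf N(\tilde{\mathbf u}_t\odot e^y))=\varsigma\big),\qquad c_\varsigma=\mathbb P(\operatorname{sign}(\mathbf W\mathbf z_t)=\varsigma).$$

Testing the assumed independence against $\exp(\mathrm i\sum_\tau\theta_\tau\cdot\mathbf x_{t-\tau})$ gives

$$\prod_{\tau=1}^L\chi(\theta_\tau)\cdot\mathbb E\Big[(\pi_\varsigma(\bar{\mathbf y}_t)-c_\varsigma)\,e^{\mathrm i\sum_\tau\theta_\tau\cdot\mathbf y_{t-\tau}}\Big]=0.$$

The expectation vanishes on a dense set, hence everywhere. By uniqueness of Fourier transforms, $\pi_\varsigma(\bar{\mathbf y}_t)=c_\varsigma$ almost surely.

By $\mathcal H_4$, the support of $\bar{\mathbf y}_t$ is the whole range of $[\mathbf C_1,\dots,\mathbf C_L]$. Since all ratios are persistent, this range contains a vector $v_0$ with distinct entries. Relabel the sources so that these entries decrease. Let $j(i)$ and $j'(i)$ be the first and last nonzero positions in row $i$ of $\mathbf N$.

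For each integer $K$, choose $y$ within distance one of $Kv_0$ such that $\pi_\varsigma(y)=c_\varsigma$ for all $\varsigma$. As $K\to\infty$, source $j(i)$ dominates row $i$. By dominated convergence, $\operatorname{sign}(\mathbf W\mathbf z_t)$ has the distribution of

$$\big(\operatorname{sign}(N_{i,j(i)}u_{t,j(i)})\big)_{i=1}^m.$$

By $\mathcal H_4$, $\mathbf z_t$ has an almost everywhere positive density, so all $2^m$ patterns have positive probability. This forces $j$ to be a permutation. Letting $K\to-\infty$ shows that $j'$ is a permutation too. Since $j(i)\le j'(i)$ and the two have equal sums, $j=j'$. Thus $\mathbf N$ is a scaled permutation matrix. ∎

### A.5 Proof of Theorem 4.1

At $\tilde{\mathbf G}=\mathbf G$, the vectors $S_k=\operatorname{sign}(\mathbf u_{t_k})$ are i.i.d. They are independent of $(Z_1,\dots,Z_n)$, which involves none of the times $t_k$. Given the $Z_k$, they are therefore exchangeable, and $\mathbb P(p_n(\mathbf G)\le\alpha)\le\alpha$. This proves (a).

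For (b), the sequence $(\mathbf z_{t_k},Z_k)$ is stationary and ergodic, and each coordinate has a density. The indicators in (4) are bounded and almost surely continuous at each fixed point of the compact set $\mathcal G\times[-\infty,\infty]^{mL}$. These are the hypotheses of the uniform law of large numbers in [9, Lemma 2.4], with the ergodic theorem in place of the law for i.i.d. data. Hence, almost surely, $D_n$ converges uniformly to a continuous function $D$. This function vanishes exactly when $S_1$ and $Z_1$ are independent. By Lemma 4.1 and the acyclicity argument in A.3, its only zero is $\mathbf G$. Thus $\hat{\mathbf G}\to\mathbf G$.

Outside any open neighborhood of $\mathbf G$, we eventually have $D_n\ge c$ for some $c>0$. There are at most $(n+1)^{mL}$ distinct sets $\{k:Z_k\le a\}$. Hoeffding's inequality for sampling without replacement [6] and a union bound give, uniformly over these candidates,

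$$p_n(\tilde{\mathbf G})\le2\cdot3^m(n+1)^{mL}e^{-2nc^2}.$$

This is eventually below $\alpha$, so all these candidates are excluded from $\mathcal C_n$. ∎
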